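# A Short Convergence Proof for Conditional Extragradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bello-Cruz, Díaz Millán and Phan proved that six extragradient algorithms with normal vectors converge for every solvable variational inequality whose operator is continuous and whose solutions also solve the dual problem. We give one short proof for all six algorithms, under the same assumptions. Near a point that is not a solution, a single violated inequality keeps the stepsize and the depth of the cut away from zero. A common potential function then yields convergence. Apart from compactness, the only result used is the variational characterization of the projection.

**Keywords:** Armijo-type linesearch, extragradient algorithm, normal cone, variational inequality.

## 1 Introduction

This note concerns the convergence theorem for the conditional extragradient algorithms of Bello-Cruz, Díaz Millán and Phan [3]. Given a nonempty closed convex set $C\subseteq\mathbb R^n$ and an operator $T:C\to\mathbb R^n$, these algorithms address the problem

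$$\text{find } x_*\in C \text{ such that } \langle T(x_*),x-x_*\rangle\ge 0\quad\forall x\in C. \tag{1.1}$$

Its dual problem is

$$\text{find } x_*\in C \text{ such that } \langle T(x),x-x_*\rangle\ge 0\quad\forall x\in C. \tag{1.2}$$

Write $S_*$ for the set of solutions of (1.1). We work under the two hypotheses of [3]:

**(A1)** $T$ is continuous on $C$.

**(A2)** $S_*\neq\varnothing$, and every point of $S_*$ solves (1.2).

### 1.1 Extragradient Algorithms and Earlier Proofs

The extragradient algorithm is due to Korpelevich [15]. Linesearches on the boundary of $C$ were developed in [13, 11], and linesearches along a feasible direction in [12, 14, 17]. In [3], bounded normal vectors of $C$ enter both kinds of linesearch. Each linesearch produces a halfspace containing $S_*$ and is followed by one of three projection steps. The third step is of Haugazeau type [10, 18, 1, 4]. The main result of [3] says that all six variants converge to a solution, and that the two of Haugazeau type converge to the solution nearest to the starting point.

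The proof in [3] has three stages.

**(a)** Each linesearch is shown to terminate, by a limiting argument at a fixed iterate.

**(b)** The projection steps are analyzed, by Fejér convergence for the first two and by confinement to a ball for the third.

**(c)** Accumulation points are shown to be solutions. Convergent subsequences of the stepsizes and the normal vectors are extracted, and the argument splits according to whether the stepsizes tend to zero. If they do, the limiting argument of (a) is repeated along the last rejected trials, using that the normal cone operator has a closed graph.

Stages (a) and (c) are carried out separately for the two linesearches. The same pattern appears in later work; see [5, Lemma 3.1 and Theorem 4.10]. The abstract theorems in [1, 6] deal with stage (b), but they take the conclusion of (c) as a hypothesis. The recent method in [8] replaces the linesearch by an oracle that is assumed to give sufficiently deep cuts.

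### 1.2 Proposed Proof

If $\tilde x\in C$ is not a solution, then $\langle T(\tilde x),\tilde x-p\rangle>0$ for some $p\in C$. This inequality persists near $\tilde x$, and adding a normal vector to $T$ can only strengthen it. It gives a positive lower bound on the scaled residual of *every* trial near $\tilde x$, whatever the stepsize and the normal vectors. Consequently, the stepsizes cannot vanish near $\tilde x$. One direct estimate, Lemma 3.1, thus replaces stages (a) and (c) for both linesearches. For stage (b), we show that the three projection steps satisfy the same two inequalities, so that one argument finishes all variants.

Several ingredients are known. Proving uniform progress near each non-solution is the principle behind Polak's algorithm models [16]. The scaled residual is a standard tool [9, 17], and Lemma 2.3 is close to the bound of the gap function by this residual in Dang and Lan [7, Proposition 3.8]. The estimates in Proposition 3.2 are the classical Fejér and Haugazeau inequalities (see [1, 6]), written in a common form. The contribution here is the uniform estimate for the two linesearches with normal vectors, and the resulting proof. The algorithms and the theorem belong to [3].

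Section 2 contains what we need about projections. Section 3 states the algorithms and proves the theorem. Section 4 shows by an example that the bound on the normal vectors cannot be removed, and Section 5 concludes.

## 2 Preliminaries

We write $\mathbb B[x,r]$ for the closed ball with center $x$ and radius $r$. For a nonempty closed convex set $D$, the point of $D$ nearest to $a$ is $P_D(a)$, and $\operatorname{dist}(a,D):=\|a-P_D(a)\|$.

**Definition 2.1 (normal cone).** For $x\in C$, let $\mathcal N_C(x):=\{u\in\mathbb R^n:\langle u,x-p\rangle\ge0\ \ \forall p\in C\}$.

**Fact 2.2** (See [2, Theorem 3.14]). *Let $D\subseteq\mathbb R^n$ be nonempty, closed and convex, let $a\in\mathbb R^n$, and let $z\in D$. Then $z=P_D(a)$ if and only if, for all $w\in D$,*

$$\langle a-z,w-z\rangle\le0. \tag{2.1}$$

For any three points $a,z,w$, expanding the squares shows that (2.1) is equivalent to

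$$\|z-w\|^2\le\|a-w\|^2-\|a-z\|^2. \tag{2.2}$$

Fact 2.2 also shows that a point $x\in C$ belongs to $S_*$ exactly when $x=P_C(x-T(x))$.

**Lemma 2.3.** *Let $x\in C$, $q\in T(x)+\mathcal N_C(x)$, $t>0$, and $d:=\big(x-P_C(x-tq)\big)/t$. Then*

(i) $\|d\|^2\le\langle q,d\rangle$, *and hence* $\|d\|\le\|q\|$;

(ii) $\langle T(x),x-p\rangle\le\|d\|\,\|x-p+tq\|$ *for all $p\in C$.*

*Proof.* Apply (2.1) with $a=x-tq$, $z=x-td$ and $w=p\in C$. This gives $\langle d-q,p-x+td\rangle\le0$, that is,

$$\langle q,x-p\rangle+t\|d\|^2\le\langle d,x-p+tq\rangle .$$

Taking $p=x$ proves (i). Since $\langle T(x),x-p\rangle\le\langle q,x-p\rangle$ by Definition 2.1, the Cauchy–Schwarz inequality proves (ii). ∎

## 3 Conceptual Algorithms with Linesearches B and F

Fix $\delta,\theta\in(0,1)$ and $M>0$. The two linesearches of [3] take as input a point $x\in C$ and a vector $u\in\mathcal N_C(x)$ with $\|u\|\le M$.

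> **Linesearch B** (on the boundary). Let $\sigma>0$ be fixed.
>
> For $\alpha=\sigma,\sigma\theta,\sigma\theta^2,\dots$, set
> $$z:=P_C\big(x-\alpha(T(x)+\alpha u)\big),\qquad y:=z,\qquad g:=T(y)+\alpha v,$$
> with any $v\in\mathcal N_C(y)$ such that $\|v\|\le M$. Accept the first $\alpha$ for which
> $$\alpha\|g-T(x)-\alpha u\|\le\delta\|x-z\|.$$

> **Linesearch F** (along a feasible direction). Let $0<\check\beta\le\hat\beta<+\infty$ be fixed, and let $\beta\in[\check\beta,\hat\beta]$ be a further input.
>
> For $\alpha=1,\theta,\theta^2,\dots$, set
> $$z:=P_C\big(x-\beta(T(x)+\alpha u)\big),\qquad y:=\alpha z+(1-\alpha)x,\qquad g:=T(y)+v,$$
> with any $v\in\mathcal N_C(y)$ such that $\|v\|\le M$. Accept the first $\alpha$ for which
> $$\langle g,x-z\rangle\ge\delta\langle T(x)+\alpha u,x-z\rangle.$$

We call each pass through either loop a *trial*. The accepted trial determines the output

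$$H:=\{w\in\mathbb R^n:\langle g,w-y\rangle\le0\}.$$

To treat the linesearches together, put $t:=\alpha$ and $\beta=\check\beta=\hat\beta:=1$ for B, and put $t:=\beta$ and $\sigma:=1$ for F. Let

$$q:=T(x)+\alpha u,\qquad d:=(x-z)/t.$$

Then every trial satisfies

$$z=P_C(x-tq),\qquad y=x-\alpha\beta d\in C,\qquad g-T(y)\in\mathcal N_C(y). \tag{3.1}$$

In particular, Lemma 2.3 applies to every trial. The acceptance tests become

$$\text{B:}\ \ \|g-q\|\le\delta\|d\|,\qquad\qquad \text{F:}\ \ \langle g,d\rangle\ge\delta\langle q,d\rangle. \tag{3.2}$$

The next lemma is the main step. It uses only (A1).

**Lemma 3.1.** *Consider either linesearch, and let $\tilde x\in C\setminus S_*$. There exist $r,\varepsilon>0$ such that, for all $x\in C\cap\mathbb B[\tilde x,r]$ and all admissible choices of $\beta$ and of the normal vectors, the linesearch terminates and $\operatorname{dist}(x,H)\ge\varepsilon$.*

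*Proof.* Choose $p\in C$ with $\langle T(\tilde x),\tilde x-p\rangle>0$. By (A1), there are $r,\eta>0$ such that $\langle T(x),x-p\rangle\ge\eta$ on the compact set $U:=C\cap\mathbb B[\tilde x,r]$.

Consider all possible trials with $x\in U$, accepted or not. Over these trials, $t$ and $q$ are bounded. Hence so are $d$ and $y$, by Lemma 2.3(i) and (3.1). Thus all the points $x,y$ lie in one compact subset of $C$, on which $T$ is bounded and uniformly continuous. Let $K>0$ be a common upper bound for $\|d\|$, $\|g\|$ and $\|x-p+tq\|$. By Lemma 2.3(ii), every such trial satisfies

$$\|d\|\ge c:=\eta/K. \tag{3.3}$$

*Small stepsizes are accepted.* Let $\kappa:=\min\{\delta,1-\delta\}$. Since $\|y-x\|\le\alpha\hat\beta K$, uniform continuity gives $\bar\alpha\in(0,\sigma]$ such that every trial with $x\in U$ and $\alpha\le\bar\alpha$ satisfies

$$\|T(y)-T(x)\|+2\alpha M\le\kappa c\le\kappa\|d\|. \tag{3.4}$$

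Such a trial passes its test (3.2). For B, the left side of (3.4) is at least $\|g-q\|$. For F, it is at least $\|T(y)-q\|$, and $\alpha\beta\langle v,d\rangle=\langle v,x-y\rangle\ge0$. With Lemma 2.3(i), this gives

$$\langle g,d\rangle\ge\langle T(y),d\rangle\ge\langle q,d\rangle-(1-\delta)\|d\|^2\ge\delta\langle q,d\rangle .$$

So the linesearch terminates. The accepted stepsize satisfies $\alpha\ge\theta\bar\alpha$, because either $\alpha=\sigma$ or $\alpha/\theta$ was rejected.

*The accepted trial gives a deep cut.* By (3.2), this trial satisfies $\langle g,d\rangle\ge\langle q,d\rangle-\delta\|d\|^2$ for B, and $\langle g,d\rangle\ge\delta\langle q,d\rangle$ for F. In both cases $\langle g,d\rangle\ge\kappa\|d\|^2\ge\kappa c^2$, by Lemma 2.3(i) and (3.3). Therefore, for every $w\in H$,

$$K\|x-w\|\ge\langle g,x-w\rangle\ge\langle g,x-y\rangle=\alpha\beta\langle g,d\rangle\ge\theta\bar\alpha\check\beta\kappa c^2 .$$

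Take $\varepsilon:=\theta\bar\alpha\check\beta\kappa c^2/K$. ∎

We now state the algorithms of [3].

> **Conceptual Algorithms B and F.**
>
> **Step 0 (Initialization):** Choose $x^0\in C$ and let $k=0$.
>
> **Step 1 (Stopping Test):** Stop if $x^k=P_C(x^k-T(x^k))$.
>
> **Step 2 (Linesearch):** Choose $u^k\in\mathcal N_C(x^k)$ with $\|u^k\|\le M$. For Algorithm F, also choose $\beta_k\in[\check\beta,\hat\beta]$. Run Linesearch B or F, respectively, at $x^k$ with these inputs, and call its output $H_k$.
>
> **Step 3 (Projection):** Compute $x^{k+1}$ by the chosen variant below, increase $k$ by one, and return to Step 1.

The variants are

$$
\begin{aligned}
x^{k+1}&=P_C\big(P_{H_k}(x^k)\big), &&\textbf{(Variants B.1, F.1)}\\
x^{k+1}&=P_{C\cap H_k}(x^k), &&\textbf{(Variants B.2, F.2)}\\
x^{k+1}&=P_{C\cap H_k\cap W_k}(x^0), &&\textbf{(Variants B.3, F.3)}
\end{aligned}
$$

where $W_k:=\{w\in\mathbb R^n:\langle x^0-x^k,w-x^k\rangle\le0\}$.

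### 3.1 Convergence Analysis of the Six Variants

The choice of linesearch plays no further role, so we speak of Variants 1, 2 and 3. For $w\in\mathbb R^n$, define

$$
\Phi_k(w):=\begin{cases}\|x^k-w\|^2&\text{for Variants 1 and 2},\\[2pt] \|x^0-w\|^2-\|x^0-x^k\|^2&\text{for Variant 3}.\end{cases}
$$

**Proposition 3.2.** *Every variant is well-defined, and its iterates lie in $C$. For every iterate $x^k$ and every $s\in S_*$,*

(i) $\|x^k-s\|^2\le\Phi_k(s)$;

(ii) $\operatorname{dist}(x^k,H_k)^2\le\Phi_k(s)-\Phi_{k+1}(s)$, *unless the algorithm stops at $x^k$.*

*Proof.* If the algorithm does not stop at $x^k\in C$, then $x^k\notin S_*$. Hence $H_k$ exists, by Lemma 3.1 with $\tilde x=x^k$. Moreover $S_*\subseteq H_k$, since (A2) and (3.1) give

$$\langle g,s-y\rangle=\langle T(y),s-y\rangle+\langle g-T(y),s-y\rangle\le0 .$$

In Variants 1 and 2, (i) is an equality. Also, $x^{k+1}=P_C(P_D(x^k))\in C$, where $D=H_k$ or $D=C\cap H_k$. In either case $S_*\subseteq D\subseteq H_k$, and two applications of (2.2) give (ii):

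$$\|x^{k+1}-s\|^2\le\|P_D(x^k)-s\|^2\le\|x^k-s\|^2-\operatorname{dist}(x^k,H_k)^2 .$$

In Variant 3, the equivalence of (2.1) and (2.2) shows that

$$W_k=\{w\in\mathbb R^n:\|x^k-w\|^2\le\Phi_k(w)\}.$$

So (i) says that $S_*\subseteq W_k$, which holds for $k=0$ because $W_0=\mathbb R^n$. If it holds for $k$, then the closed convex set $C\cap H_k\cap W_k$ contains $S_*$. Thus $x^{k+1}\in C$ exists, and (2.1) gives $S_*\subseteq W_{k+1}$. Finally, $x^{k+1}\in H_k\cap W_k$ implies

$$\operatorname{dist}(x^k,H_k)^2\le\|x^k-x^{k+1}\|^2\le\Phi_k(x^{k+1})=\Phi_k(s)-\Phi_{k+1}(s).\qquad∎$$

The following theorem comprises Theorems 3.6, 3.13, 4.6, 4.12 and 4.13 and Propositions 3.9 and 4.9 of [3].

**Theorem 3.3.** *Assume (A1) and (A2). Each of the six variants either stops at a point $\tilde x\in S_*$ or generates a sequence converging to a point $\tilde x\in S_*$. For Variants B.3 and F.3, $\tilde x=P_{S_*}(x^0)$, the unique point of $S_*$ nearest to $x^0$.*

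*Proof.* A point that passes the Stopping Test is a solution, so suppose that the sequence is infinite. Apply Proposition 3.2 with any $s\in S_*$. The sequence $(\Phi_k(s))$ is nonnegative and nonincreasing. Hence $(x^k)$ is bounded by (i), and $\operatorname{dist}(x^k,H_k)\to0$ by (ii).

Let $\tilde x\in C$ be an accumulation point of $(x^k)$. Then $\tilde x\in S_*$, since otherwise Lemma 3.1 would give $\operatorname{dist}(x^k,H_k)\ge\varepsilon$ for infinitely many $k$. We may therefore take $s=\tilde x$. By either definition of $\Phi_k$, the nonincreasing sequence $(\Phi_k(\tilde x))$ tends to $0$ along a subsequence on which $x^k\to\tilde x$. Thus $\|x^k-\tilde x\|^2\le\Phi_k(\tilde x)\to0$ along the whole sequence.

For Variant 3, pass to the limit in (i), or read (i) at the last iterate if the algorithm stops. This gives

$$\|x^0-\tilde x\|^2+\|\tilde x-s\|^2\le\|x^0-s\|^2\qquad\forall s\in S_* .$$

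So $\tilde x$ is strictly closer to $x^0$ than every other solution. ∎

## 4 An Example

The proof uses two properties of the normal vectors: the sign condition in Definition 2.1 and the bound $M$. The following example, which is not needed for the proof, shows that the theorem fails without the bound.

**Example 4.1.** Let $C=\mathbb R\times\{0\}$ and $T(x)=x$. Then (A1) and (A2) hold, $S_*=\{0\}$, and $\mathcal N_C(x)=\{0\}\times\mathbb R$ for all $x\in C$. Run Variant F.1 from $x^0=(1,0)$ with $\beta_k=\delta=\frac12$ and $u^k=0$, and choose $v=(0,m_k)$ at iteration $k$.

If $x^k=(a_k,0)$ with $a_k>0$, the first trial has $q=d=(a_k,0)$, $y=(a_k/2,0)$ and $g=(a_k/2,m_k)$. It is accepted by (3.2). Projecting onto $H_k$ and then onto $C$ gives

$$a_{k+1}=a_k-\frac{a_k^3}{2(a_k^2+4m_k^2)} .$$

For $m_k=2^k$ we have $0<a_k\le1$ and $0<a_k-a_{k+1}\le4^{-k}/8$. Hence $a_k\ge5/6$ for all $k$, and the limit of $(x^k)$ is not a solution.

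## 5 Conclusion

The convergence of all six variants follows from two statements. The cuts are uniformly deep near any non-solution (Lemma 3.1), and their squared depths are bounded by the decreases of a nonnegative potential (Proposition 3.2). The proof extracts no subsequences of stepsizes or normal vectors, and it has no case distinction on the limit of the stepsizes. It also dispenses with the closed graph of $\mathcal N_C$, the continuity of $P_C$, the fact that solutions of (1.2) solve (1.1), the closedness and convexity of $S_*$, and the geometric Lemmas 2.5 and 2.6 of [3].
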